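# A Short Proof of a Corrected Olive–Hawkins Theorem on High Breakdown Multivariate Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Olive and Hawkins (2008) state that the MBA and FCH estimators, computed with a fixed number of concentration steps, are high breakdown and $\sqrt n$ consistent for elliptically contoured data with a nonsingular covariance matrix. Two counterexamples show that the consistency claim needs further hypotheses. This paper proves every conclusion of their theorem when the density is unimodal, is not flat on a neighborhood of its central half, and has finite fourth moments. Without fourth moments, consistency still holds. The proof uses a count of the cases in a thin shell and a comparison of ellipsoids of equal volume. It needs no asymptotic theory for the MCD or for reweighted estimators, and no smoothness of the density.

KEY WORDS: breakdown, concentration, elliptically contoured distribution, minimum covariance determinant estimator.

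## 1. INTRODUCTION

A $p\times1$ random vector $x$ has an *elliptically contoured* $EC_p(\mu,\Sigma,g)$ distribution if its density is proportional to $g(U)$, where $U=(x-\mu)^T\Sigma^{-1}(x-\mu)$ and $\Sigma$ is positive definite. Given cases $x_1,\dots,x_n$, a *fit* $(T,C)$ consists of a vector and a positive definite matrix. Its distances are
$$D_i=D_i(T,C)=\|C^{-1/2}(x_i-T)\|,$$
with order statistics $D_{(1)}\le\dots\le D_{(n)}$. The *classical estimator* $(\bar x,S)$ is the sample mean and covariance matrix.

The cases are in *general position* if no $p+1$ of them lie on a hyperplane. An estimator *withstands $d$ outliers* if, over all replacements of $d$ cases, $T$ stays bounded and the eigenvalues of $C$ stay bounded away from $0$ and $\infty$. It is *high breakdown* (HB) if, for data in general position, it withstands $d_n$ outliers with $d_n/n\to1/2$.

A *concentration step* replaces a fit by the classical estimator of the $c_n$ cases with the smallest distances, where $c_n=n/2+O(\sqrt n)$. Fix $k\ge1$. Two *attractors* are computed.

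- The DGK attractor of Devlin, Gnanadesikan and Kettenring (1981) results from $k$ steps started at $(\bar x,S)$.
- The median ball (MB) attractor of Olive (2004) begins at $(\mathrm{MED}(X),I_p)$, where $\mathrm{MED}(X)$ is the coordinatewise median. A preliminary step takes the classical estimator of the cases with $D_i\le\mathrm{MED}(D_i)$, and $k$ concentration steps follow.

Let $(T_A,C_A)$ be the attractor with the smaller determinant. The *MBA estimator* is
$$\left(T_A,\ \frac{\mathrm{MED}(D_i^2(T_A,C_A))}{\chi^2_{p,0.5}}\,C_A\right),\tag{1}$$
where $\chi^2_{p,0.5}$ is the median of the $\chi^2_p$ distribution. The *FCH estimator* is the same, except that it uses the MB attractor in (1) whenever the Euclidean distance from the DGK location to $\mathrm{MED}(X)$ exceeds $\mathrm{MED}(D_i(\mathrm{MED}(X),I_p))$.

The main result of Olive and Hawkins (2008) is their Theorem 4. It says that $(T_A,C_A)$ is an HB $\sqrt n$ consistent estimator of $(\mu,a_{MCD}\Sigma)$, the population minimum covariance determinant (MCD) value. It also says that MBA and FCH are HB $\sqrt n$ consistent estimators of $(\mu,c\Sigma)$, with $c=1$ for normal data. The only stated hypothesis is an EC distribution with a nonsingular covariance matrix. In that generality the theorem is false: both unimodality and a moment condition have been left out.

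Their argument rests on the expansion of reweighted estimators by Lopuhaä (1999), on the trimmed mean theory of Arcones (1995), and on the breakdown value and $\sqrt n$ consistency of the MCD estimator. The MCD rate is due to Butler, Davies and Jhun (1993) for location. For dispersion it was established later by Cator and Lopuhaä (2010, 2012), using empirical processes. Olive and Hawkins also argue, informally, that the MB attractor is biased for nonspherical data and so loses the determinant comparison. To my knowledge, the later account in Olive (2017) takes the same route, with unimodality, smoothness and moment conditions added.

The proof below uses none of these results. It shows directly that each attractor follows a deterministic recursion, at the rate of its start. The question of bias then need not be settled, since the limit of the MB attractor either equals the target or has a larger determinant.

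Several ideas are borrowed. Counting the cases near a trimming boundary, as in Lemma 1, is familiar from the theory of univariate trimmed means. Lemma 2 is the uniqueness theorem of Butler, Davies and Jhun (1993, Theorem 1), reproved here with the classical fact that a highest density region has the largest probability for its volume. Lemma 3 combines the usual general position argument (see Lopuhaä and Rousseeuw 1991) with the boundedness of the median ball, which was used by Olive (2004) and Olive and Hawkins (2008).

Section 2 contains the whole proof. Section 3 gives the counterexamples, which the proof does not use.

## 2. THEORY FOR THE MBA AND FCH ESTIMATORS

Let $\rho$ be the median of $U$. The first assumption is that of Olive and Hawkins.

**Assumption (E1):** The $x_i$ are iid $EC_p(\mu,\Sigma,g)$ with covariance matrix $c_X\Sigma$, where $0<c_X<\infty$.

**Assumption (E2):** The function $g$ is nonincreasing, and there is a $t_0\in(0,\rho]$ such that $g(s)>g(t)$ whenever $0<s<t_0<t$.

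**Assumption (E3):** $E\|x\|^4<\infty$.

Every strictly decreasing $g$ satisfies (E2). Jumps, bounded support and a pole at zero are allowed. A nonincreasing $g$ fails (E2) only if it is constant on $(0,\rho')$ for some $\rho'>\rho$, in which case the population MCD is not unique.

Put $m=\min(c_n,n-c_n)$, and take $n$ large enough that $m>p$. Call the set $H$ of cases kept by a step a *half set*. For both kinds of step,
$$|H|\ge m,\qquad D_i\le D_{(n+1-m)}\ \text{ for } i\in H,\qquad D_i\ge D_{(m)}\ \text{ for } i\notin H.\tag{2}$$
Also $D_{(m)}^2\le \mathrm{MED}(D_i^2)\le D_{(n+1-m)}^2$. All the estimators are translation equivariant, so the proofs take $\mu=0$.

For positive definite $V$, let $u=\|V^{-1/2}x\|$ and let $r=r(V)$ be a median of $u$. Under (E2), polar coordinates show that $u$ has density $t^{p-1}\varphi(t)$ with $\varphi$ nonincreasing. Half of the mass lies beyond $r$, so $\varphi$ is positive somewhere beyond $r$. Hence *the density of $u$ is bounded away from $0$ and $\infty$ near $r$*, and $r$ is unique. The population version of a step is
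$$\Phi(V)=\mathrm{Cov}(x\mid u\le r)=2E[xx^T1(u\le r)],$$
since the conditional mean is zero by symmetry. Spherical symmetry of $\Sigma^{-1/2}x$ gives
$$\Phi(s\Sigma)=a\Sigma\ \text{ for all } s>0,\qquad\text{where } a=E(U\mid U\le\rho)/p.\tag{3}$$

Recall that if iid variables have a density bounded away from zero near their median $r$, then their order statistics of rank $n/2+O(\sqrt n)$ equal $r+O_P(n^{-1/2})$. (Apply Chebyshev's inequality to the numbers of observations below $r\pm M/\sqrt n$.) This covers $u$. It also covers each coordinate of $x$, because the density of $x$ is bounded away from zero near the origin. Thus $\mathrm{MED}(X)=O_P(n^{-1/2})$.

In the first lemma, the fit may depend on the data in any way, and $V$ need not be proportional to $\Sigma$.

**Lemma 1.** Assume (E1) and (E2). Let $n^{-1/2}\le\epsilon_n\to0$, and suppose $(T,C)=(0,V)+O_P(\epsilon_n)$ for a fixed positive definite $V$. Then $D_{(m)}$ and $D_{(n+1-m)}$ equal $r(V)+O_P(\epsilon_n)$, and one step from $(T,C)$ gives $(0,\Phi(V))+O_P(\epsilon_n)$.

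**Proof.** The variables $u_i=\|V^{-1/2}x_i\|$ are iid. By the triangle inequality,
$$|D_i-u_i|\le\eta(1+u_i)\ \text{ for all } i,\qquad \eta=\|C^{-1/2}V^{1/2}-I_p\|+\|C^{-1/2}T\|=O_P(\epsilon_n).$$
Work on the event $\eta<1$, whose probability tends to one. Both functions $u\mapsto u\pm\eta(1+u)$ are increasing, so $|D_{(j)}-u_{(j)}|\le\eta(1+u_{(j)})$ for every $j$. This proves the first claim.

By (2), a kept case has $u_i\le(D_{(n+1-m)}+\eta)/(1-\eta)$, and a discarded case has $u_i\ge(D_{(m)}-\eta)/(1+\eta)$. Therefore $H$ and $H^*=\{i:u_i\le r\}$ differ only within a shell $|u_i-r|\le\Delta$, where $\Delta=O_P(\epsilon_n)$.

For large $M$, this shell lies inside the nonrandom shell $|u_i-r|\le M\epsilon_n$ with probability as close to one as desired. For fixed $M$, the expected number of cases in the nonrandom shell is $O(n\epsilon_n)$, because the density of $u$ is bounded near $r$. By Markov's inequality, $H$ and $H^*$ differ in $O_P(n\epsilon_n)$ cases, and the largest norm among these cases is $O_P(1)$. Hence, for $h(x)=1$, $x$ and $xx^T$,
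$$\frac1n\sum_{i\in H}h(x_i)=\frac1n\sum_{i=1}^n h(x_i)1(u_i\le r)+O_P(\epsilon_n)=E[h(x)1(u\le r)]+O_P(\epsilon_n).$$
The second equality is Chebyshev's inequality for bounded iid terms. The three expectations are $1/2$, $0$ and $\Phi(V)/2$, which gives the second claim. $\square$

The next lemma shows that $(0,a\Sigma)$ is the population MCD, so that $a=a_{MCD}$.

**Lemma 2.** Assume (E1) and (E2). Let $P(x\in B)=1/2$, and let $\nu$ and $W$ be the mean and covariance matrix of $x$ given $x\in B$. Then $\det W>\det(a\Sigma)$ unless $(\nu,W)=(0,a\Sigma)$.

**Proof.** After a linear change of variables, $\Sigma=I_p$ and $U=\|x\|^2$. The matrix $W$ is nonsingular because $x$ has a density. Put
$$b=(\det W)^{1/p},\qquad Q=b\,(x-\nu)^TW^{-1}(x-\nu),$$
so that $E(Q\mid x\in B)=pb$. The ellipsoid $\{Q\le t\}$ and the ball $\{U\le t\}$ have equal volume. The density is at least as large inside the ball as outside it, so $P(Q\le t)\le P(U\le t)$. Writing $y_+=\max(y,0)$, we get
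$$\frac{\rho-pb}{2}=E[(\rho-Q)1_B]\le E(\rho-Q)_+=\int_0^\rho P(Q\le t)\,dt\le\int_0^\rho P(U\le t)\,dt=E(\rho-U)_+=\frac{\rho-pa}{2}.$$
Thus $b\ge a$.

If $b=a$, then the two continuous integrands agree on $[0,\rho]$, and in particular at $t_0$. By (E2), the density is strictly larger in the interior of $\{U\le t_0\}$ than outside that ball, so any other ellipsoid of equal volume has smaller probability. Hence $\{Q\le t_0\}$ is that ball, which means $\nu=0$ and $W=aI_p$. $\square$

Breakdown requires no distributional assumption.

**Lemma 3.** For data in general position, $(T_A,C_A)$, MBA and FCH withstand $m-p-1$ outliers.

**Proof.** Call the unreplaced cases clean. All bounds below are uniform over the replacements. By general position, there is a $\lambda>0$ such that
$$\sum_{i\in J}(x_i-T)(x_i-T)^T\succeq\lambda I_p\tag{4}$$
for every set $J$ of $p+1$ clean cases and every vector $T$. Indeed, the sum is smallest when $T$ is the mean of the cases in $J$, and there are finitely many $J$. Any $m$ cases include such a set $J$. So if $(T,C)$ is the classical estimator of at least $m$ cases, then $nC$ dominates a sum (4). All steps are therefore defined, and every resulting $C$ has eigenvalues at least $\lambda/n$.

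Call a fit *bounded* if $T$, $C$ and $C^{-1}$ are bounded. For such a fit, the clean cases have bounded distances. There are at least $n+1-m$ of them, so $D_{(n+1-m)}$ is bounded. By (2) the half set is bounded, and hence so is the next fit. The fit $(\mathrm{MED}(X),I_p)$ is bounded because most cases are clean. By induction, so is the MB attractor.

The attractor $(T,C)$ selected by either MBA or FCH has determinant at most that of the MB attractor. Its eigenvalues are at least $\lambda/n$, so they are also bounded above. A clean case in its half set satisfies $\|x_i-T\|^2\le n\,\mathrm{tr}\,C$, so $T$ is bounded.

It remains to bound the scale factor in (1). The selected fit is bounded, so $D_{(n+1-m)}$ is bounded above. Its $m$ closest cases include a set $J$, so (4) gives $(p+1)D_{(m)}^2\ge\lambda\,\mathrm{tr}\,C^{-1}$, which is bounded away from zero. $\square$

**Theorem 4.** Let $k\ge1$ be fixed and let $c_n=n/2+O(\sqrt n)$.

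a) The estimators $(T_A,C_A)$, MBA and FCH are HB. Under (E1), the required general position holds with probability one.

b) Under (E1) and (E2), $(T_A,C_A)$ is consistent for $(\mu,a_{MCD}\Sigma)$. MBA and FCH coincide with probability tending to one and are consistent for $(\mu,c\Sigma)$, where $c=\rho/\chi^2_{p,0.5}$. For $N_p(\mu,\Sigma)$ data, $c=1$.

c) If (E3) also holds, then all three estimators are $\sqrt n$ consistent.

**Proof.** Part a) follows from Lemma 3, since $m/n\to1/2$ and, under (E1), the cases have a density.

By the law of large numbers, $(\bar x,S)=(0,c_X\Sigma)+O_P(\epsilon_n)$ for some sequence with $n^{-1/2}\le\epsilon_n\to0$. Under (E3), take $\epsilon_n=n^{-1/2}$. Applying Lemma 1 at each step and using (3) gives
$$\text{DGK}=(0,a\Sigma)+O_P(\epsilon_n),\qquad \text{MB}=(0,W)+O_P(\epsilon_n),$$
where $W=\Phi^{k+1}(I_p)$ is the $(k+1)$th iterate of $\Phi$ at $I_p$.

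If $W=a\Sigma$, then both attractors have the desired limit and rate. Otherwise $\det W>\det(a\Sigma)$ by Lemma 2, and DGK is selected with probability tending to one. In both cases,
$$(T_A,C_A)=(0,a\Sigma)+O_P(\epsilon_n).$$

Lemma 1 now gives $\mathrm{MED}(D_i^2(T_A,C_A))=\rho/a+O_P(\epsilon_n)$. So (1) equals $(0,c\Sigma)+O_P(\epsilon_n)$. For normal data $U\sim\chi^2_p$, and $c=1$.

Finally, the DGK location and $\mathrm{MED}(X)$ both tend to zero in probability, while $\mathrm{MED}(D_i(\mathrm{MED}(X),I_p))$ tends to $r(I_p)>0$ by Lemma 1. Hence FCH equals MBA with probability tending to one. $\square$

## 3. TWO COUNTEREXAMPLES

Neither (E2) nor (E3) can be deleted from Theorem 4. In both examples $p=2$, $\Sigma=\mathrm{diag}(2,1)$ and $x=\Sigma^{1/2}z$ with $z$ spherical. The estimators are computed from the $x_i$ and then expressed in $z$ coordinates.

For a matrix $C$ with eigenvalues $\lambda_1\ge\lambda_2>0$, put $e(C)=(\lambda_1-\lambda_2)/(\lambda_1+\lambda_2)$. The scaling in (1) does not change $e$. Consistency for a positive multiple of $\Sigma$ requires $e=o_P(1)$, and $\sqrt n$ consistency requires $e=O_P(n^{-1/2})$.

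**Example 1.** Let $z$ be uniform on the ring $1\le\|z\|^2\le1+\delta$, so that (E1) and (E3) hold. Take $n$ odd and $c_n=(n+1)/2$. Then the preliminary MB step keeps $c_n$ cases with probability one.

The densities of $\|x\|$ and of the coordinates of $x$ are bounded away from $0$ and $\infty$ near their medians. So the proof of Lemma 1 applies to the preliminary step, whose covariance matrix therefore converges to $\mathrm{Cov}(z\mid\|x\|\le r(I_2))$. Now $\|x\|^2=\|z\|^2+z_1^2$. As $\delta\to0$, this conditional law tends to the uniform law on the two arcs of the unit circle where $z_1^2\le1/2$. That law has covariance matrix $\mathrm{diag}(1/2-1/\pi,\ 1/2+1/\pi)$, with determinant $1/4-1/\pi^2<1/5$. Fix $\delta$ small enough that the limiting determinant for the preliminary step is below $1/5$.

A concentration step from the classical estimator of $c_n$ cases cannot increase the determinant (Rousseeuw and Van Driessen 1999, Theorem 1). So the attractor $(T,C)$ selected by MBA or FCH has $\det C<1/5$ with probability tending to one. But every half set satisfies $\mathrm{tr}\,C+\|T\|^2\ge1$, since all $\|z_i\|\ge1$. Consistency would then give
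$$\det C=\tfrac14(\mathrm{tr}\,C)^2(1-e(C)^2)\ge\tfrac14-o_P(1),$$
a contradiction. None of the three estimators is consistent.

**Example 2.** Let $z$ have the spherical $t$ distribution with 3 degrees of freedom, with density $f(\|z\|)$. Then (E1) and (E2) hold, but (E3) fails.

A centered ellipse $B$ with shape matrix $C$ has the polar form $R^2\le s/(1-e\cos2\theta)$, where $e=e(C)$. In its principal axes $\mathrm{Cov}(z\mid B)$ is diagonal, and
$$E[(z_1^2-z_2^2)1_B]=\int_{\cos2\theta>0}\left[G\Big(\frac{s}{1-e\cos2\theta}\Big)-G\Big(\frac{s}{1+e\cos2\theta}\Big)\right]\cos2\theta\,d\theta,$$
where $G(v)=\int_0^{\sqrt v}R^3f(R)\,dR$ has a positive continuous derivative on $(0,\infty)$. Dividing by $E[\|z\|^21_B]\le E\|z\|^2$ shows that $e(\mathrm{Cov}(z\mid B))>0$ whenever $e(C)>0$. It also gives a $\beta>0$ such that
$$e(\mathrm{Cov}(z\mid B))\ge\beta\,e(C)\qquad\text{if } e(C)\le1/2 \text{ and } \rho/2\le s\le2\rho.\tag{5}$$
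The MB recursion begins with $e=e(\Sigma^{-1})>0$, so its limit has $e>0$. By the proof of Theorem 4, DGK is selected with probability tending to one.

Let $(T_j,C_j)$ be the DGK iterates, with $(T_0,C_0)=(\bar z,S)$. Let $T_j+B_j$ be the ellipse that determines the next half set. By Lemma 1, it converges in probability to the disc $\|z\|^2\le\rho$.

For a polynomial $h$, the sample averages of $h1_B$ are within $O_P(n^{-1/2})$ of their expectations, uniformly over open or closed ellipses $B$ in a bounded region. This is the standard bound for a bounded VC class (van der Vaart and Wellner 1996, Sections 2.5–2.6). If $T_j=O_P(n^{-1/2})$, then replacing $T_j+B_j$ by $B_j$ changes those expectations by $O_P(n^{-1/2})$, since $f$ is bounded. Starting from $\bar z=O_P(n^{-1/2})$, induction gives
$$(T_{j+1},C_{j+1})=(0,\mathrm{Cov}(z\mid B_j))+O_P(n^{-1/2}).$$
Since $e$ is locally Lipschitz, (5) yields $e(C_k)\ge\beta^ke(S)-O_P(n^{-1/2})$.

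Finally, $e(S)\ge2|S_{12}|/\mathrm{tr}\,S$. The variable $z_1z_2$ is symmetric, and $P(|z_1z_2|>t)$ is asymptotic to a positive multiple of $t^{-3/2}$. So $n^{1/3}S_{12}$ converges in law to a nondegenerate stable variable (Feller 1971, Section XVII.5), which has no atom at zero. Therefore $\sqrt n\,e(C_k)\to\infty$ in probability. The three estimators are consistent, but not $\sqrt n$ consistent.

## 4. CONCLUSIONS

For a fixed number of concentration steps, the MBA and FCH estimators are HB for data in general position, consistent under (E1) and (E2), and $\sqrt n$ consistent when (E3) is added. The proof never involves the sample MCD estimator, and fourth moments enter only through the rate of the start $S$. The same argument allows different fixed numbers of steps for the two attractors. It does not cover concentration iterated to convergence, where the number of steps may grow with $n$.

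## REFERENCES

Arcones, M. A. (1995), "Asymptotic Normality of Multivariate Trimmed Means," *Statistics and Probability Letters*, 25, 43-53.

Butler, R. W., Davies, P. L., and Jhun, M. (1993), "Asymptotics for the Minimum Covariance Determinant Estimator," *The Annals of Statistics*, 21, 1385-1400.

Cator, E. A., and Lopuhaä, H. P. (2010), "Asymptotic Expansion of the Minimum Covariance Determinant Estimators," *Journal of Multivariate Analysis*, 101, 2372-2388.

Cator, E. A., and Lopuhaä, H. P. (2012), "Central Limit Theorem and Influence Function for the MCD Estimators at General Multivariate Distributions," *Bernoulli*, 18, 520-551.

Devlin, S. J., Gnanadesikan, R., and Kettenring, J. R. (1981), "Robust Estimation of Dispersion Matrices and Principal Components," *Journal of the American Statistical Association*, 76, 354-362.

Feller, W. (1971), *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., New York: Wiley.

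Lopuhaä, H. P. (1999), "Asymptotics of Reweighted Estimators of Multivariate Location and Scatter," *The Annals of Statistics*, 27, 1638-1665.

Lopuhaä, H. P., and Rousseeuw, P. J. (1991), "Breakdown Points of Affine Equivariant Estimators of Multivariate Location and Covariance Matrices," *The Annals of Statistics*, 19, 229-248.

Olive, D. J. (2004), "A Resistant Estimator of Multivariate Location and Dispersion," *Computational Statistics and Data Analysis*, 46, 99-102.

Olive, D. J. (2017), *Robust Multivariate Analysis*, Cham: Springer.

Olive, D. J., and Hawkins, D. M. (2008), "High Breakdown Multivariate Estimators," preprint dated January 9, 2008.

Rousseeuw, P. J., and Van Driessen, K. (1999), "A Fast Algorithm for the Minimum Covariance Determinant Estimator," *Technometrics*, 41, 212-223.

van der Vaart, A. W., and Wellner, J. A. (1996), *Weak Convergence and Empirical Processes*, New York: Springer.
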